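# Efficiency Loss of Predicting Own Action: Asymptotically Tight Bounds for Scoring Rules and General Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much utility an agent must give up when she is paid to predict her own action. Oka, Todo, Sakurai, and Yokoo (2014) showed that a strictly proper scoring rule makes such a prediction self-fulfilling, and they bounded the resulting efficiency loss by the maximum reward. We determine how far the worst-case expected loss can be reduced. The agent is risk neutral, has $m$ actions, and has private gross utilities in $[0,B]$. We require every declaration that is within $\delta$ of optimal for her to predict her action within total variation distance $\varepsilon$. Let $R=\delta\ln m/(2\varepsilon^2)$.

As $m\to\infty$ and $\varepsilon\to0$, the least loss of a deterministic reward function is $(1-o(1))\min\{B,R\}$, and a smoothed logarithmic rule achieves it. Among all mechanisms, including randomized and interactive ones, the least loss is $(1-o(1))R/2$ if $B\ge R$, and $(1-o(1))(B-B^2/(2R))$ if $B\le R$. A lottery over the stakes of the logarithmic rule approaches these values. Thus, when $B\ge R$, randomization asymptotically removes half of the loss, and no mechanism removes more.

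## Introduction

This paper concerns the cost of obtaining a worker's forecast of her own behavior. In participatory sensing, for example, a requester wants to know today when a worker will take a photo tomorrow. Her preferred time depends on an event that has not yet happened, so her forecast is a probability distribution.

Oka et al. (2014) proved that strictly proper scoring rules are exactly the reward functions that make an optimal declaration *self-fulfilling*, so that the worker goes on to act with the declared probabilities. They also identified a side effect. Such a rule pays more for predictable behavior, so the worker may abandon the action she prefers. They argued that this efficiency loss is inevitable and bounded it by the maximum reward.

How much of the loss is inevitable? If the worker optimizes exactly, the requester can make the loss arbitrarily small by scaling down the rewards. However, the worker then has almost no reason to declare carefully. We therefore add one requirement to the model: a declaration that costs her at most $\delta$, relative to her best one, must be accurate within $\varepsilon$.

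We first construct a *lottery mechanism*. The worker makes one declaration for each of several stakes, and she learns the actual stake just before acting. Next, we prove matching lower bounds for deterministic reward functions and for arbitrary mechanisms. For a risk-neutral worker with $m$ actions and gross utilities in $[0,B]$, the least worst-case expected loss is as follows, where $R=\delta\ln m/(2\varepsilon^2)$.

| | $B\ge R$ | $B\le R$ |
|---|---|---|
| Deterministic reward functions | $R$ | $B$ |
| All mechanisms | $R/2$ | $B-B^2/(2R)$ |

For all parameters, each entry can be achieved or approached arbitrarily closely. Each is also a lower bound, up to a factor that tends to 1 as $m\to\infty$ and $\varepsilon\to0$, uniformly in $\delta$ and $B$. For small $\varepsilon$, the order $\min\{B,R\}$ is correct for every $m\ge2$. Our main result is the lower bound in the second row.

We also examine the quadratic and spherical rules, which are the two examples given by Oka et al. For odd $m$, $\varepsilon<1/4$, and sufficiently large $B$, their loss grows at least linearly in $m$.

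After discussing related works, we describe the model and the lottery mechanism. We then prove the lower bounds and close with open questions.

## Related works

Proper scoring rules are classical (Good 1952; Savage 1971; Gneiting and Raftery 2007). Li et al. (2022) optimized their incentive strength under a bound on rewards. There, the forecaster does not control the outcome, so no action is distorted.

The closest work is Oka et al. (2014), which gives an example of the loss and the upper bound mentioned above, but no quantitative lower bound. Shi, Conitzer, and Guo (2009) and Bacon et al. (2012) designed rules that discourage a forecaster from actions that harm the principal. Oesterheld et al. (2023) bounded the inaccuracy of forecasts that influence their own outcomes. Pęski and Stewart (2025) characterized the questions that can be incentivized without distorting a subject's choice, when the researcher knows the utilities and observes the state. In our setting, both are private.

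Our accuracy requirement is a form of the *strong truthfulness* of Fiat et al. (2013), who asked how the strength of truthfulness trades off against welfare. We answer that question asymptotically for the prediction of one's own action.

Several ingredients are borrowed. Menus of menus are standard in sequential screening (Courty and Li 2000). Our stakes follow the equal-revenue distribution from auction theory (see Hart and Nisan 2017). Mixing in a branch that restricts the agent's later choice resembles an idea of Nissim, Smorodinsky, and Tennenholtz (2012). Touching an unknown function with a smooth one is the basic device of viscosity solutions (Crandall, Ishii, and Lions 1992). The factor $\ln m$, and the use of random signs to obtain it, are familiar from prediction with expert advice (Cesa-Bianchi and Lugosi 2006). Those arguments bound the range of a score. Here we must bound the utility that the agent actually gives up, which can be far smaller than the range of the rewards.

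## Model

We follow Oka et al. (2014) for the agent, and we enlarge the class of mechanisms. Let $M=\{1,\dots,m\}$ be the set of actions, where $m\ge2$, and let $\Pi$ be the set of distributions over $M$.

**Definition 1 (Agent).** *An agent $(G,p)$ has a finite set of scenarios. Scenario $j$ has probability $p_j$ and gross utility vector $g_j\in[0,B]^m$. She learns the scenario tomorrow, before she acts. Her utility is her expected gross utility plus her expected reward.*

The principal knows $m$ and $B$ and observes the action. He does not know $(G,p)$ and does not observe the scenario.

**Definition 2 (Mechanism).** *A contract $c$ consists of a forecast $\sigma_c\in\Pi$ and a nonempty compact set $O_c\subseteq\Pi\times\mathbb R$ of options. Option $(s,t)$ yields action distribution $s$ and expected reward $t$. A mechanism is a set of contracts. The agent chooses a contract today and an option tomorrow. We write*
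$$v_c(g)=\max_{(s,t)\in O_c}(g\cdot s+t),\qquad u_c(G,p)=\sum_jp_jv_c(g_j),\qquad U(G,p)=\max_cu_c(G,p).$$

As in Oka et al., we assume that the last maximum is attained for every agent.

This definition covers randomization and arbitrary messages on both days. A contract represents the agent's behavior today, and an option represents her behavior tomorrow, averaged over all coin flips. If the principal's forecast is itself random, we take $\sigma_c$ to be its mean.

A deterministic *reward function* $r:\Pi\to\mathbb R^m$ is the special case with one contract for each declaration $\sigma\in\Pi$. Its forecast is $\sigma$, and its options are $(s,s\cdot r(\sigma))$ for $s\in\Pi$. It is a *strictly proper scoring rule* if $\pi\cdot r(\pi)>\pi\cdot r(\sigma)$ whenever $\sigma\ne\pi$.

**Definition 3 (Plan).** *A plan is a contract $c$ together with an option $(s_j,t_j)$ attaining $v_c(g_j)$ for each scenario $j$. Its action distribution is $\pi=\sum_jp_js_j$, and its regret is $U(G,p)-u_c(G,p)$. It is $\delta$-optimal if its regret is at most $\delta$, and optimal if its regret is zero.*

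**Definition 4 (Accuracy).** *Let $d(\pi,\sigma)=\frac12\|\pi-\sigma\|_1$. For $\delta>0$ and $0<\varepsilon<1$, a mechanism is $(\delta,\varepsilon)$-accurate if every $\delta$-optimal plan of every agent satisfies $d(\pi,\sigma_c)\le\varepsilon$.*

If a provider distributes capacity according to $\sigma$ and demand follows $\pi$, then $d(\pi,\sigma)$ is the fraction of demand left unserved.

**Definition 5 (Efficiency loss).** *The loss of a plan is $\sum_jp_j(\max_ig_{i,j}-g_j\cdot s_j)$. The loss of a mechanism is the supremum of this quantity over all agents and their optimal plans.*

Consider the participatory sensing example of Oka et al.

| | sunny (0.7) | cloudy (0.2) | rainy (0.1) |
|---|---|---|---|
| daytime | 10 | 5 | 0 |
| night | 0 | 5 | 8 |

Under their spherical rule with maximum reward 10, the agent always works in the daytime. She gives up 8 when it rains, so the loss of her plan is 0.8.

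Throughout, we write
$$R=\frac{\delta\ln m}{2\varepsilon^2},\qquad \Lambda=\begin{cases}R/2&\text{if }B\ge R,\\ B-B^2/(2R)&\text{if }B\le R.\end{cases}$$
Our lower bounds use the following agents.

**Definition 6 (Block agent).** *Fix $K$ disjoint blocks of $N$ actions each, and let $(k,i)$ denote action $i$ of block $k$. The scenarios are the tuples $j\in\{1,\dots,N\}^K$. For $y\in(0,B]^K$, the matrix $G_y$ gives action $(k,j_k)$ gross utility $y_k$ in scenario $j$, and gives all other actions gross utility 0.*

When $K=1$, the agent has a single *favorite* action $j$ in scenario $j$.

## Lottery Mechanism

In this section, we prove the upper bounds. Since the logarithmic rule can pay $-\infty$, we first smooth it. Let $\gamma=m^{-3}$, $\hat\pi_i=(1-\gamma)\pi_i+\gamma/m$, and $C=(1-\gamma)^2\ln m$. Define
$$\ell_i(\sigma)=\frac1C\Big((1-\gamma)\ln\hat\sigma_i+\frac\gamma m\sum_{k\in M}\ln\hat\sigma_k\Big),\qquad F(\pi)=\pi\cdot\ell(\pi).$$
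Then $\pi\cdot\ell(\sigma)=\frac1C\sum_i\hat\pi_i\ln\hat\sigma_i$. Pinsker's inequality states that $\mathrm{KL}(\hat\pi\|\hat\sigma)\ge2d(\hat\pi,\hat\sigma)^2$. Hence
$$F(\pi)-\pi\cdot\ell(\sigma)\ge\frac{2\,d(\pi,\sigma)^2}{\ln m}.\tag{1}$$
In particular, $\ell$ is strictly proper.

The entropy of $\hat\pi$ is at most $\ln m$. By concavity, it is smallest when $\pi$ is a unit vector, where it is at least $(m-1)\frac\gamma m\ln\frac m\gamma\ge2\gamma\ln m$. Therefore
$$\max F-\min F\le\frac{1-2\gamma}{(1-\gamma)^2}\le1.\tag{2}$$

Figure 1 describes the mechanism, where $e_1$ is the unit vector of action 1. A constant can be added to make all rewards nonnegative.

> **Parameters:** an integer $D\ge1$ and a probability $q\in(0,1]$. The stakes are $z_h=qR(D+1)/(2h)$ for $h=1,\dots,D$.
>
> 1. Today, the agent declares $\sigma_1,\dots,\sigma_D\in\Pi$.
> 2. The principal forecasts $\sigma=\frac qD\sum_h\sigma_h+(1-q)e_1$.
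> 3. Tomorrow, before she acts, he draws and announces a reward vector. For each $h$, it is $z_h\ell(\sigma_h)$ with probability $q/D$. With probability $1-q$, it is $2Be_1$.

Figure 1: Lottery Mechanism

**Theorem 1.** *The lottery mechanism is $(\delta,\varepsilon)$-accurate, and the forecast of every optimal plan is exact. A plan with regret $\Delta$ has loss at most*
$$(1-q)B+q^2R\,\frac{D+1}{2D}+D\Delta.$$

*Proof.* Under reward $2Be_1$, the agent takes action 1 and loses at most $B$. For branch $h$, let $\pi_h$ be her action distribution and $L_h$ her loss, and put $\tau_h=d(\pi_h,\sigma_h)$. Let $\Delta_h$ be the amount by which her utility in this branch falls short of the maximum over its declarations and strategies. The branches can be optimized separately, so $\Delta=\frac qD\sum_h\Delta_h$.

She could keep her actions and declare $\pi_h$. Thus (1) gives $\Delta_h\ge2z_h\tau_h^2/\ln m$. Since $\frac qD\sum_h1/z_h=1/R$, the Cauchy–Schwarz inequality yields
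$$d(\pi,\sigma)^2\le\Big(\frac qD\sum_h\tau_h\Big)^2\le\frac1R\cdot\frac qD\sum_hz_h\tau_h^2\le\frac{\Delta\ln m}{2R}=\frac\Delta\delta\,\varepsilon^2.$$
This proves the first two claims.

Let $\pi_{D+1}$ be the action distribution of a strategy that maximizes gross utility, and put $L_{D+1}=0$. In branch $h$, she could use the strategy numbered $h+1$ and declare its distribution. Her present expected reward in that branch is at most $z_hF(\pi_h)$. Hence
$$L_h-L_{h+1}\le z_h\big(F(\pi_h)-F(\pi_{h+1})\big)+\Delta_h.$$
Multiply by $h$ and sum. Because $hz_h$ is constant, the terms involving $F$ telescope, and (2) gives
$$\sum_{h=1}^DL_h=\sum_{h=1}^Dh(L_h-L_{h+1})\le\frac{qR(D+1)}2+D\sum_h\Delta_h.$$
Multiplying by $q/D$ and adding $(1-q)B$ completes the proof. □

With $D=q=1$, we obtain the strictly proper scoring rule $R\ell$, whose loss is at most $\min\{B,R\}$. With $q=\min\{1,B/R\}$, the loss is at most $(1+1/D)\Lambda$.

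For participatory sensing with $m=2$, $B=10$, and $\delta=\varepsilon=0.1$, we have $R\approx3.47$. The three equally likely stakes $2R$, $R$, and $2R/3$ lower the bound on the loss from $3.47$ to $2.31$.

The choice of scoring rule matters. Oka et al. present the spherical rule $r_i(\sigma)=\alpha\sigma_i/\|\sigma\|_2$ and the quadratic rule $r_i(\sigma)=\alpha(2\sigma_i-\|\sigma\|_2^2+1)$.

**Theorem 2.** *Let $m$ be odd, $\varepsilon<1/4$, and $B\ge2\alpha_0$, where $\alpha_0=\delta(m-1)/(4\varepsilon^2)$. If a spherical or quadratic rule is $(\delta,\varepsilon)$-accurate, then its loss is at least $(1-2/\sqrt m)\,\alpha_0/2$.*

*Proof.* Take $K=1$ and $N=m$. Suppose first that $\alpha<\alpha_0$. Rewards lie in $[0,2\alpha]$, so an agent with matrix $G_B$ always takes her favorite. Let $p_1=1/2$, and let the other scenarios be equally likely.

For $\varepsilon'$ slightly above $\varepsilon$, form $\sigma$ by raising half of the other probabilities by $2\varepsilon'/(m-1)$ and lowering the rest by the same amount. Then $d(p,\sigma)=\varepsilon'$. The regret of declaring $\sigma$ is $\alpha\|\sigma-p\|_2^2$ for the quadratic rule. For the spherical rule, it is at most $\alpha\|\sigma-p\|_2^2/(2\|p\|_2)$, because $\sigma-p$ is orthogonal to $p$. Since $\|p\|_2\ge1/2$, both regrets are at most $4\alpha\varepsilon'^2/(m-1)\le\delta$. This contradicts accuracy, so $\alpha\ge\alpha_0$.

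Now consider $G_{\alpha_0/2}$ with equally likely scenarios. If an optimal plan takes the favorite with probability $x$, then $\|\pi\|_2\le m^{-1/2}+1-x$. Compared with declaring and taking one fixed action, the plan gains at most $\alpha x/2$ in gross utility. It forfeits at least $\alpha(1-\|\pi\|_2)\ge\alpha(x-m^{-1/2})$ in reward. Thus $x\le2/\sqrt m$, which gives the claimed loss. □

## Characteristics of Accurate Mechanisms

Next, we prove the lower bounds. Fix a $(\delta,\varepsilon)$-accurate mechanism. Subtract a constant from all rewards so that an agent whose gross utilities are all zero has $U=0$. The largest reward in any option is then 0. Consequently,
$$0\le U(G,p)\le\lambda\quad\text{whenever all gross utilities lie in }[0,\lambda].\tag{3}$$
For each contract, the values $v_c(g_j)$ differ by at most $B$. Hence the functions $u_c(G,\cdot)$ share a Lipschitz constant, and $U(G,\cdot)$ is continuous.

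We locate a hard agent by maximizing $U$ minus a penalty for being predictable.

**Definition 7 (Predictability).** *Fix $\theta\in(0,1]$. For a block agent, let $\nu_k(j)=p(j_k\mid j_{-k})$, where $j_{-k}$ denotes all coordinates except the $k$-th. The predictability of block $k$ is*
$$T_k(p)=\mathbb E_p\big[\nu_k^\theta\big]=\mathbb E_p\Big[\sum_ip(j_k=i\mid j_{-k})^{1+\theta}\Big].$$

Scenarios of probability zero contribute nothing, and $T_k$ is continuous because $0\le\nu_k\le1$. If $j_k$ is uniform and independent of the other coordinates, then $T_k=N^{-\theta}$.

By Jensen's inequality, conditioning on fewer coordinates cannot increase the second expression. Thus, replacing another coordinate by an independent one cannot increase $T_k$. Dropping the conditioning altogether gives
$$T_k(p)\ge\sum_ip(j_k=i)^{1+\theta}\ge\max\Big\{N^{-\theta},\ \max_ip(j_k=i)^2\Big\}.\tag{4}$$

### Gross utility at a penalized maximum

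At a penalized maximum, an optimal plan remains nearly optimal for nearby agents. If that plan follows the scenario closely, these agents act differently under the same forecast. Accuracy therefore limits its gross utility.

**Theorem 3.** *Let $\beta_1,\dots,\beta_K>0$ and $\lambda=\max_ky_k$. Suppose that $p$ maximizes $U(G_y,p)-\sum_k\beta_kT_k(p)$. Put*
$$\kappa=\frac{\theta(1+\theta)}{(1-\sqrt\varepsilon)^3},\qquad Q_0=\sum_k\beta_kT_k(p)\,y_k^2.$$
*Then the expected gross utility $w$ of every optimal plan of $(G_y,p)$ satisfies*
$$w\le\lambda\max_k\sqrt{T_k(p)}+8K\lambda\sqrt\varepsilon+\sqrt{\kappa Q_0\ln m/R}.$$

*Proof.* Let the plan have contract $c$ and action distributions $s_j$, and put $w'=w-\lambda\max_k\sqrt{T_k(p)}$. We may assume $w'>8K\lambda\sqrt\varepsilon$.

First, we choose a direction in which to perturb $p$. Give the actions independent uniform signs $\xi\in\{-1,1\}^M$. Define
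$$f(j)=\sum_ky_k\big(\xi_{(k,j_k)}-\mathbb E_p\,\xi_{(k,j_k)}\big),\qquad f_k=\mathbb E_p[f\mid j_{-k}],$$
$$Y=\Big\|\sum_jp_jf(j)s_j\Big\|_1,\qquad Q=\sum_k\beta_k\,\mathbb E_p\big[\nu_k^\theta(f-f_k)^2\big].$$
Then $\mathbb E_pf=0$ and $|f|\le2K\lambda$.

We have $Y\ge\xi\cdot\sum_jp_jf(j)s_j$ and
$$\mathbb E_\xi[\xi_{(k,i)}f(j)]=y_k\big(\mathbf 1[j_k=i]-p(j_k=i)\big).$$
The signs of actions outside the blocks are independent of $f$. Hence, by (4),
$$\mathbb E_\xi Y\ge w-\sum_{k,i}y_k\,p(j_k=i)\,\pi_{(k,i)}\ge w'.$$

To bound $Q$, fix $k$ and $j_{-k}$, and let $b_1,\dots,b_N$ be the conditional probabilities of $j_k$. When $j_k=i$, we have $f-f_k=y_k(\xi_{(k,i)}-\sum_lb_l\xi_{(k,l)})$. Its second moment over $\xi$ is $y_k^2(1-2b_i+\sum_lb_l^2)$. Chebyshev's sum inequality with weights $b_i$ gives $(\sum_ib_i^{1+\theta})(\sum_ib_i^2)\le\sum_ib_i^{2+\theta}$, so
$$\sum_ib_i^{1+\theta}\Big(1-2b_i+\sum_lb_l^2\Big)\le\sum_ib_i^{1+\theta}.$$
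Therefore $\mathbb E_\xi Q\le Q_0$.

It follows that some choice of signs satisfies $2Y/w'-Q/Q_0\ge1$. Fix such a choice. Then
$$Y\ge\frac{w'}2,\qquad \frac Q{Q_0}\le\frac{2Y}{w'}-1\le\frac{Y^2}{w'^2}.\tag{5}$$

Next, we bound the regret in this direction. For $|x|\le x_0=\sqrt\varepsilon/(2K\lambda)$, define the distribution $p^x_j=p_j(1+xf(j))$. Its penalty is
$$\psi(x)=\sum_k\beta_kT_k(p^x)=\sum_k\beta_k\,\mathbb E_p\big[\nu_k^\theta(1+xf)^{1+\theta}(1+xf_k)^{-\theta}\big].$$
The second derivative of $(1+xf)^{1+\theta}(1+xf_k)^{-\theta}$ is
$$\theta(1+\theta)(f-f_k)^2(1+xf)^{\theta-1}(1+xf_k)^{-\theta-2}.$$
Since $|xf|$ and $|xf_k|$ are at most $\sqrt\varepsilon$, we obtain $\psi''(x)\le\kappa Q$.

By the choice of $p$,
$$u_c(G_y,p^x)\le U(G_y,p^x)\le U(G_y,p)+\psi(x)-\psi(0),$$
with equality throughout at $x=0$. The left side is affine in $x$, so its slope must be $\psi'(0)$. Therefore
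$$U(G_y,p^x)-u_c(G_y,p^x)\le\psi(x)-\psi(0)-x\psi'(0)\le\kappa Qx^2/2.\tag{6}$$

Finally, we apply accuracy. By (5) and our assumption on $w'$, we have $2\varepsilon/Y<x_0$. Take $x\in(2\varepsilon/Y,x_0]$. The same contract and options form a plan for both $(G_y,p^x)$ and $(G_y,p^{-x})$, because the gross utilities are unchanged.

The two action distributions are at distance $xY>2\varepsilon$, so one of them is farther than $\varepsilon$ from $\sigma_c$. That plan has regret greater than $\delta$. Letting $x$ decrease to $2\varepsilon/Y$ in (6) and using (5), we get
$$\delta\le\frac{2\kappa\varepsilon^2Q}{Y^2}\le\frac{2\kappa\varepsilon^2Q_0}{w'^2}.$$
Since $2\varepsilon^2/\delta=\ln m/R$, this proves the theorem. □

### Arbitrary mechanisms

We now prove the main result. The blocks have slowly decreasing utilities. We compare the maximizing agent with one whose blocks have all moved down a rank, except that the last block returns to the top as a fresh uniform choice. This comparison bounds $Q_0$ in terms of $w$, whereas Theorem 3 bounds $w$ in terms of $\sqrt{Q_0}$.

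**Theorem 4.** *For every $\eta>0$, there exist $m_0$ and $\varepsilon_0>0$ such that the following holds for all $m\ge m_0$, $\varepsilon\le\varepsilon_0$, and $\delta,B>0$. For every $(\delta,\varepsilon)$-accurate mechanism, there is an agent all of whose optimal plans have loss at least $(1-\eta)\Lambda$.*

*Proof.* Let $a\ge6$ be a large integer, and set
$$K=a^3,\quad\rho=1-a^{-2},\quad N=\lfloor m/K\rfloor,\quad\theta=\frac{a+\sqrt a}{\ln N},\quad\lambda=\min\{B,R\}.$$
Choose $m_0$ and $\varepsilon_0$, depending only on $a$, so that
$$0<\theta\le1/a,\qquad\ln m\le(1+1/a)\ln N,\qquad8K\sqrt\varepsilon\le1/a.$$
Below, $o(1)$ denotes a quantity bounded in absolute value by a function of $a$ alone that tends to 0 as $a\to\infty$. In particular, $\kappa\ln m=(1+o(1))a$.

For $k=1,\dots,K$, define
$$y_k=\lambda\rho^{k-1},\qquad\omega_k=a(1-\rho^2)\rho^{2(k-1)},\qquad\beta_k=\frac{\beta_{k+1}}{1-\omega_k},$$
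where $\beta_{K+1}=a^2\lambda$. We have $\omega_k\le2/a$ and $\sum_k\omega_k\le a$. Using $-\ln(1-\omega)\le\omega/(1-\omega)$, we find $\ln(\beta_1/\beta_{K+1})\le a/(1-2/a)\le a+3$. Hence
$$\beta_1N^{-\theta}\le a^2e^{3-\sqrt a}\lambda.\tag{7}$$

A *configuration* consists of a distribution $p$ and a ranking of the $K$ blocks. The block of rank $k$ receives utility $y_k$ and penalty weight $\beta_k$. Choose a configuration that maximizes $U$ minus the weighted sum of the predictabilities. Renumber the blocks so that block $k$ has rank $k$, and abbreviate $U=U(G_y,p)$ and $T_k=T_k(p)$. Fix any optimal plan of this agent, and let $w$ be its expected gross utility.

First, compare $p$ with the uniform distribution. For large $a$, (3) and (7) give
$$\sum_k\beta_kT_k\le\lambda+K\beta_1N^{-\theta}\le2\lambda.$$
Since $\beta_k\ge a^2\lambda$, we have $T_k\le2/a^2$ for every $k$.

Next, consider another configuration. Block $k<K$ receives rank $k+1$, and block $K$ receives rank 1. The coordinates $(j_1,\dots,j_{K-1})$ keep their joint distribution, while $j_K$ becomes uniform and independent of them.

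The new agent can imitate the old one. She signs the old contract, and tomorrow she privately draws $\tilde j_K$ from $p(\cdot\mid j_1,\dots,j_{K-1})$. She then takes the old option for $(j_1,\dots,j_{K-1},\tilde j_K)$. Her expected reward is unchanged, and her gross utility from the first $K-1$ blocks is multiplied by $\rho$. The last block contributed at most $y_K$ to $w$ and now contributes at least 0. Her best plan does at least as well as this imitation, so her optimal utility satisfies
$$U'\ge U-(1-\rho)w-\lambda\rho^K.$$

By the properties following Definition 7, the new penalty is at most $\sum_{k<K}\beta_{k+1}T_k+\beta_1N^{-\theta}$. The maximality of the old configuration therefore implies
$$\sum_{k=1}^K(\beta_k-\beta_{k+1})T_k\le(1-\rho)w+\lambda\rho^K+\beta_1N^{-\theta}\le(1-\rho)\big(w+o(1)\lambda\big).$$
The last step uses (7), $\rho^K\le e^{-a}$, and $1-\rho=a^{-2}$. Now
$$\beta_k-\beta_{k+1}=\omega_k\beta_k=a(1-\rho^2)\beta_ky_k^2/\lambda^2,$$
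so
$$Q_0\le\frac{\lambda^2}{a(1+\rho)}\big(w+o(1)\lambda\big).$$

Substitute these bounds into Theorem 3. Since $w/\lambda\le1$ and $\lambda/R\le1$, we obtain
$$\frac w\lambda\le\sqrt{\frac\lambda{2R}\cdot\frac w\lambda}+o(1)\le\frac12\Big(\frac\lambda{2R}+\frac w\lambda\Big)+o(1).$$
Thus $w\le\lambda^2/(2R)+o(1)\lambda$.

In every scenario, some action has gross utility $\lambda$. The loss is therefore $\lambda-w\ge\Lambda-o(1)\lambda$. Since $\Lambda\ge\lambda/2$, a sufficiently large $a$ proves the claim. □

Theorems 1 and 4 show that the lottery mechanism is asymptotically optimal. Asking the agent for her entire utility matrix, or questioning her again tomorrow, cannot improve the leading constant.

### Deterministic reward functions

For the class considered by Oka et al., a stronger bound holds. We do not assume that the reward function is proper or symmetric.

**Theorem 5.** *For every $\eta>0$, there exist $m_0$ and $\varepsilon_0>0$ such that the following holds for all $m\ge m_0$, $\varepsilon\le\varepsilon_0$, and $\delta,B>0$. For every $(\delta,\varepsilon)$-accurate deterministic reward function, there is an agent with $m$ equally likely scenarios all of whose optimal plans have loss at least $(1-\eta)\min\{B,R\}$.*

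*Proof.* Take $K=1$ and $N=m$, and write $T=T_1$. For a large integer $a$, set
$$\lambda=(1-3/a)\min\{B,R\},\qquad\theta=a^3/\ln m,\qquad\beta=(1+1/a)\lambda/a^3.$$
Choose $m_0$ and $\varepsilon_0$ so that $\theta$ and $\sqrt\varepsilon$ are at most $a^{-2}$. The uniform distribution $\bar p$ minimizes $T$, with $T(\bar p)=e^{-a^3}$. We claim that
$$U(G_\lambda,\bar p)\le2\beta.\tag{8}$$

Suppose otherwise, and let $p$ maximize $U(G_\lambda,p)-\beta\ln T(p)$. Then $U(G_\lambda,p)\ge U(G_\lambda,\bar p)>2\beta$. Comparing $p$ with $\bar p$ and using (3) also gives
$$\ln T(p)\le\lambda/\beta-a^3\le-a^2/2.$$

Fix an optimal plan of $(G_\lambda,p)$, with contract $c$. Let $I$ be the set of scenarios in which it takes the favorite with certainty, and let $\mu=p(I)$. Outside $I$, an action of gross utility 0 is a best response. Since all rewards are at most 0, we have $v_c(g_j)\le0$ there. Hence $\mu>0$, and the conditional distribution $p'=p(\cdot\mid I)$ satisfies
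$$U(G_\lambda,p')\ge U(G_\lambda,p)/\mu,\qquad T(p')\le T(p)/\mu^{1+\theta}.$$
By the choice of $p$,
$$U(G_\lambda,p)(1/\mu-1)\le\beta(1+\theta)\ln(1/\mu)\le2\beta(1/\mu-1).$$
This forces $\mu=1$, so the plan has gross utility $w=\lambda$.

By concavity of the logarithm, $p$ also maximizes $U(G_\lambda,\cdot)-\beta_1T(\cdot)$ with $\beta_1=\beta/T(p)$. Theorem 3 thus applies with $Q_0=\beta\lambda^2$. Since $\beta\theta\ln m/R\le(1+1/a)(1-3/a)\le1-2/a$, it gives
$$1\le e^{-a^2/4}+\frac8{a^2}+\sqrt{\frac{(1+a^{-2})(1-2/a)}{(1-a^{-2})^3}}=1-\frac1a+O(a^{-2}).$$
This is false for large $a$, which proves (8).

Now put $\lambda'=(1-1/a)\lambda$. Suppose that an optimal plan of $(G_{\lambda'},\bar p)$ takes the favorite with probability $x$. Agent $(G_\lambda,\bar p)$ can behave in the same way, so
$$2\beta\ge U(G_\lambda,\bar p)\ge U(G_{\lambda'},\bar p)+x\lambda/a\ge x\lambda/a.$$
Thus $x\le4/a^2$, and the loss is at least $(1-4/a^2)\lambda'$. Taking $a$ large completes the proof. □

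When $B\le R$, this theorem means that every accurate reward function costs some agent nearly her whole utility range. She almost never takes the action she prefers.

### Any number of actions

The constants above require many actions, but the order of magnitude does not.

**Theorem 6.** *There are absolute constants $c_1,\varepsilon_1>0$ such that, for all $m\ge2$, $\varepsilon\le\varepsilon_1$, and $\delta,B>0$, every $(\delta,\varepsilon)$-accurate mechanism has loss at least $c_1\min\{B,R\}$.*

*Proof.* Theorem 4 with $\eta=1/2$ covers $m\ge m_0$. For smaller $m$, it suffices to prove a loss of at least $\lambda/16$ when $\varepsilon\le1/8$, where $\lambda=\min\{B,\delta/(65\varepsilon^2)\}$.

Take $K=1$ and $N=2$, and let $p$ maximize $U(G_\lambda,p)-16\lambda(p_1-1/2)^2$. By (3), $1/4\le p_1\le3/4$. Suppose that an optimal plan loses less than $\lambda/16$. In both scenarios, it then takes the favorite with probability greater than $3/4$, so $d(s_1,s_2)>1/2$.

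Change $p_1$ by $\pm2\varepsilon$ and keep the plan. The two action distributions are at distance $4\varepsilon\,d(s_1,s_2)>2\varepsilon$. The argument for (6), applied to the present penalty, bounds both regrets by $16\lambda(2\varepsilon)^2<\delta$. This contradicts accuracy. □

## Conclusions

We studied the worst-case efficiency loss of eliciting a risk-neutral agent's prediction of her own action, when nearly optimal declarations must be accurate in total variation. For many actions and small error, we determined the leading constant both for deterministic reward functions and for arbitrary mechanisms. A smoothed logarithmic rule is asymptotically optimal in the first class, and a lottery over its stakes is asymptotically optimal in the second. When $B\ge R$, the two optimal losses differ asymptotically by a factor of two.

Several questions remain. Our thresholds $m_0$ are very large, and we do not know the exact constants for fixed $m$ or fixed $\varepsilon$. The agent in Theorem 4 has up to $m^K$ scenarios, where $K$ depends on $\eta$, so agents with few scenarios might allow a smaller loss. Risk-averse agents would also need a separate analysis.
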